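# Inferring the $\mathcal L_2$-Gain of a Smooth Nonlinear System Takes Exponentially Less Data than Identifying It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven analysis tries to certify properties such as the $\mathcal L_2$-gain without identifying a model. For the class of all Lipschitz operators, Sharf showed that this saves essentially no data. We show that the opposite holds for smooth dynamical systems. Consider an unknown, incrementally exponentially stable, input-affine system with $n$ hidden states, Lipschitz derivatives, and gain bounded away from zero. A deterministic adaptive algorithm certifies its infinite-horizon gain over all amplitude-bounded inputs, to within $\varepsilon$, from $\varepsilon^{-O(n)}$ time units of input-output data. Approximating a system of the same class to within $\varepsilon$ in the operator norm takes $\exp(\Omega(\varepsilon^{-1/4}))$ time units, already for three states. The upper bound tolerates noise and extends to passivity, cone constraints and globally optimal tracking. It fails if the inputs are chosen in advance, or if the dynamics are only Lipschitz.

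## I. Introduction

The small gain and passivity theorems ask for one number describing the plant, rather than a model. This suggests inferring that number directly from experiments, as proposed for nonlinear systems by Montenbruck and Allgöwer [1]. One would hope that a number needs less data than a model. However, Sharf [2] proved that for Lipschitz operators, a number of samples sufficient for an $\varepsilon$-close overestimate of the $\mathcal L_2$-gain is also sufficient for a $4\varepsilon$-close approximation of the operator. Tu, Boczar and Recht [3] reached a similar conclusion for linear filters under noise. Sharf left open what happens for more specific classes of systems, for passivity and cone constraints, and for noisy or passively collected data.

Several iterative methods are available. For linear systems, the gain can be found by power iterations [4]. For Lipschitz operators on a finite-dimensional input set, Martin and Allgöwer [5] gave a convergent branch-and-bound scheme, which remains subject to the lower bound of [2]. Their certificates for polynomial and smooth systems [6], [7] need state measurements. Nonlinear power iterations [8] and learned local models [9] seek stationary inputs, which bound the gain only from below. Complete-search methods for global optimal control [10], [11] assume a known model.

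In this paper, we show that for smooth and stable state-space systems, the gain can be certified from polynomially many input-output experiments, whereas identification needs exponentially many. To our knowledge, this is the first such separation for a nonparametric class of nonlinear systems. The reason is that a model must be accurate on every input, while the gain depends only on the extremals of an optimal control problem. These have a polynomial cover. The cover depends on the unknown system, but we show that it can be learned one scale at a time.

The proofs borrow several ideas. Bounding the size of an invariant set by a smoothing property goes back to Mallet-Paret [12], and to Collet and Eckmann [13] on unbounded domains. Alternating refinement and pruning is the principle of subdivision algorithms [14]. Hiding a random pattern behind a threshold is a standard lower-bound device for nonlinear bandits; see, e.g., [15].

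*Notation.* We write $|\cdot|$ for Euclidean and induced norms, $\|\cdot\|$ for the $\mathcal L_2$ norm, and $\|\cdot\|_\infty$ for the supremum norm. The projection onto the unit ball of $\mathbb R^m$, applied pointwise to signals, is $\mathrm{sat}$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the parameter $L$ in upper bounds, and only on the smoothness $s$ in lower bounds.

## II. Background and Problem Formulation

We consider systems
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x(0)=0,\tag{1}$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and $m\le n$. The admissible inputs are
$$\mathcal U=\{u\in\mathcal L_2([0,\infty),\mathbb R^m):\ \|u\|_\infty\le1\}.$$
There is no restriction on their duration or bandwidth, and no lower bound on their energy. The system defines an operator $H:u\mapsto y$, with gain $\|H\|=\sup_{0\ne u\in\mathcal U}\|H(u)\|/\|u\|$.

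**Definition 1.** Let $L\ge1$ and $s=k+\alpha\ge1$, where $k$ is an integer and $0<\alpha\le1$. The class $\mathfrak S_s=\mathfrak S_s(n,m,L)$ consists of the systems (1) satisfying:

i) $f(0)=0$, $h(0)=0$ and $|g|\le L$. The maps $f,g,h$ are $L$-Lipschitz, their derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $\alpha$-Hölder with constant $L$.

ii) Any two solutions driven by the same admissible input, from arbitrary initial states, satisfy $|x(t)-x'(t)|\le Le^{-(t-t_0)/L}|x(t_0)-x'(t_0)|$ for $t\ge t_0$.

The subclass with $\|H\|\ge1/L$ is denoted by $\mathfrak S_s^+$.

Thus $s=1$ means Lipschitz dynamics and $s=2$ means Lipschitz derivatives. Note that $\mathfrak S_s\subseteq\mathfrak S_2$ for $s\ge2$.

**Definition 2.** An *experiment* applies an admissible input from rest and records the output for a positive integer duration. An algorithm may choose each experiment using all earlier records. Its *cost* is the worst-case total duration. For a class $\mathfrak C$ of systems:

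i) $\mathcal N_{\mathcal L_2}(\mathfrak C,\varepsilon)$ is the least cost of a deterministic algorithm that returns, for every $H\in\mathfrak C$, a number $\gamma$ with $\|H\|\le\gamma\le\|H\|+\varepsilon$.

ii) $\mathcal N_{\rm op}(\mathfrak C,\varepsilon)$ is the least cost of one that returns an operator $\hat H$ with $\|H-\hat H\|\le\varepsilon$.

These are the two tasks of [2]. We charge for time because a single experiment on $[0,\infty)$ could imitate any number of short ones. The state is never measured.

**Remark 1.** A floor on the gain does not by itself evade [2]. The lower bound there compares the zero operator with a hidden bump. One can add $\gamma_0\,\mathrm{Id}$ to both and point the bump along the hidden input. This gives the same bound for gains at least $\gamma_0$, with the Lipschitz constant reduced by $\gamma_0$.

## III. The Fading Distance

In this section and the next, we fix a system in $\mathfrak S_2$. Let $x_u$ be its state under $u$. Let $A_u(t)$ be the Jacobian of $f(x)+g(x)u(t)$ at $x_u(t)$, and $\Psi_u$ the transition matrix of $A_u$. Definition 1 ii) gives $|\Psi_u(t,t')|\le Le^{-(t-t')/L}$. Differentiating along $u_\lambda=v+\lambda(u-v)\in\mathcal U$ gives
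$$x_u(t)-x_v(t)=\int_0^1\!\!\int_0^t\Psi_{u_\lambda}(t,t')\,g(x_{u_\lambda}(t'))\,(u-v)(t')\,dt'\,d\lambda,\tag{2}$$
and hence
$$|x_u(t)-x_v(t)|\le L^2\int_0^te^{-(t-t')/L}|u(t')-v(t')|\,dt'.\tag{3}$$
In particular, $H$ is $L^4$-Lipschitz, and $x_u,\dot x_u$ are bounded by $C$ times $u$ in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

Fix an integer horizon $T\ge1$ and restrict all signals to $[0,T]$. We study the maximization over $\mathcal U$ of
$$J(u)=\Phi(u)-\nu\|u\|^2,\qquad\Phi(u)=\int_0^T\big(y^\top Qy+2y^\top Su+2y^\top d\big)\,dt.\tag{4}$$
Here $Q=Q^\top$, $S$ and the signal $d$ are known, $|Q|,|S|,\|d\|_\infty\le L$, and $L^{-2}\le\nu\le4L^9$.

Let $1/\delta$ be an integer. Let $V$ be the space of $\mathbb R^m$-valued signals that are constant on each *cell* $[i\delta,(i+1)\delta)$. Averaging over cells defines a projection $P$ onto $V$, which preserves $\mathcal U$ and does not increase $\|\cdot\|$.

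**Proposition 1.** For $u\in\mathcal U$, we have $|\Phi(u)-\Phi(Pu)|\le C\delta\|u\|(\|u\|+\|d\|)$.

*Proof.* The primitive $W(t)=\int_0^t(u-Pu)$ vanishes at cell endpoints, so $\|W\|\le\delta\|u\|$. Take $v=Pu$ in (2) and integrate by parts. The $t'$-derivative of the kernel is bounded by $Ce^{-(t-t')/L}$, so $\|y_u-y_{Pu}\|\le C\|W\|$. Now
$$\Phi(u)-\Phi(Pu)=\langle y_u-y_{Pu},\,Q(y_u+y_{Pu})+2SPu+2d\rangle-2\langle\dot y_u,SW\rangle,$$
and $\|\dot y_u\|\le C\|u\|$. ∎

Define the costate $p_u$ by
$$-\dot p_u=A_u^\top p_u+2Dh(x_u)^\top\big(Qh(x_u)+Su+d\big),\qquad p_u(T)=0,\tag{5}$$
and put $z_u=(x_u,p_u)$. By the usual adjoint computation, the $\mathcal L_2$ gradient of $\Phi$ at $u$ is $\pi(z_u)$, where $\pi(x,p)=g(x)^\top p+2S^\top h(x)$. Define $\Gamma:V\to V$ by
$$\Gamma(q)=\frac1{2\nu}P\,\pi(z_{\mathrm{sat}\,q}).$$

Let $u^*$ maximize $J$ on the compact convex set $V\cap\mathcal U$, and put $q^*=P\pi(z_{u^*})/(2\nu)$. On each cell, first-order optimality says that $(q^*-u^*)^\top(v-u^*)\le0$ for all $|v|\le1$. Therefore
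$$u^*=\mathrm{sat}\,q^*,\qquad q^*=\Gamma(q^*).\tag{6}$$
We call the fixed points of $\Gamma$ *extremals*. Covering them uniformly on $[0,T]$ could cost exponentially in $T$. We therefore use a distance that concentrates on a single time.

**Definition 3.** For an integer $\tau\in[0,T]$, let $\omega_\tau(t)=e^{|t-\tau|/(2L)}$. The *fading distance* at $\tau$ is induced by the norm
$$\|w\|_\tau=\operatorname*{ess\,sup}_{0\le t\le T}\frac{|w(t)|}{\omega_\tau(t)}.$$

The weight changes by a factor less than 2 on a unit interval. Thus $\|Pw\|_\tau\le2\|w\|_\tau$ and $\|w\|_\tau\le2\|w\|_{\tau\pm1}$.

**Proposition 2.** For $u,v\in\mathcal U$, we have $\|z_u\|_\infty+\|\dot z_u\|_\infty\le C$ and
$$\|z_u-z_v\|_\tau+\|\dot z_u-\dot z_v\|_\tau\le C\|u-v\|_\tau.$$
Moreover, there is $B=B(L)\ge1$ such that $\|\Gamma(q)\|_\infty\le B$ and $\|\Gamma(q)-\Gamma(q')\|_\tau\le B\|q-q'\|_\tau$.

*Proof.* The first bound follows from (3), (5) and the decay of $\Psi_u$. Since $\omega_\tau(t')\le\omega_\tau(t)e^{|t-t'|/(2L)}$, convolution with $e^{-|t|/L}$ has norm at most $4L$ for $\|\cdot\|_\tau$. With (3), this bounds $x_u-x_v$.

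The difference $p_u-p_v$ solves (5) with the same matrix $A_u^\top$ and a forcing term bounded by $C(|x_u-x_v|+|u-v|)$. The same convolution estimate therefore bounds it. The right-hand sides of (1) and (5) are Lipschitz on bounded sets, so
$$|\dot z_u-\dot z_v|\le C\big(|z_u-z_v|+|u-v|\big)\quad\text{a.e.}\tag{7}$$
This bounds the derivatives. The claims about $\Gamma$ follow because $\mathrm{sat}$ is 1-Lipschitz and $\nu\ge L^{-2}$. ∎

## IV. Covering the Extremals

We need two covering estimates. The first says that $\Gamma$ maps a ball into few much smaller balls, whose relative positions are known in advance.

**Proposition 3.** Let $0<\theta<1$ and $0<r\le B$. There is a set $Z_\tau(r)\subset V$, independent of the system, with at most $(2B/r)^{C_\theta m}$ elements and the following property. If $\|q-q'\|_\tau\le r$, then $\Gamma(q)-\Gamma(q')$ is within fading distance $\theta r$ of $Z_\tau(r)$. The constant $C_\theta$ depends only on $L$ and $\theta$.

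*Proof.* Write $\Gamma(q)-\Gamma(q')=P\varphi$, with $\varphi=(\pi(z_{\mathrm{sat}\,q})-\pi(z_{\mathrm{sat}\,q'}))/(2\nu)$. Both $\pi$ and $D\pi$ are Lipschitz on bounded sets, so Proposition 2 gives a constant $C_1$ with
$$|\varphi|\le C_1,\qquad|\varphi|+|\dot\varphi|\le C_1r\,\omega_\tau.$$
Divide $[0,T]$ into intervals $I$ of length $1/\lceil8C_1/\theta\rceil$, and let $\omega_I$ be the minimum of $\omega_\tau$ on $I$. We approximate $\varphi$ by a signal $\tilde\varphi$ that is constant on each $I$.

If $\theta r\omega_I\ge2C_1$, take $\tilde\varphi=0$ on $I$. At most $C_\theta\log(2B/r)$ intervals remain. On each of them, $\varphi$ stays within $\theta r\omega_I/4$ of a point in the ball of radius $C_1r\omega_I$. Round that point to a fixed $\theta r\omega_I/4$-net of this ball, with at most $(1+8C_1/\theta)^m$ elements.

We get $\|\varphi-\tilde\varphi\|_\tau\le\theta r/2$. Take $Z_\tau(r)$ to be the set of all possible signals $P\tilde\varphi$. ∎

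The second estimate says that few signals are close to being extremals. It is the only step that uses the state dimension.

**Proposition 4.** There are $B'\ge1$ and $\delta_0>0$, depending only on $L$, such that the following holds for $\delta\le\delta_0$ and $0<\rho\le1$. Any subset of
$$\mathcal E_\rho=\{q\in V:\ \|q-\Gamma(q)\|_\tau\le\rho\}$$
whose pairwise fading distances exceed $B'\rho$ has at most $(2/\rho)^{Cn}$ elements.

*Proof.* Take $q,q'\in\mathcal E_\rho$ and put $\Delta=z_{\mathrm{sat}\,q}-z_{\mathrm{sat}\,q'}$. For $t$ in a cell $I$,
$$|q(t)-q'(t)|\le2\rho\,\omega_\tau(t)+C\max_I|\Delta|.\tag{8}$$
For an integer $k\in[0,T]$, put $\rho_k=\rho\,\omega_\tau(k)$. If $I\subset[k-1,k+1]$ and $t_0$ is either endpoint of $I$, then (7) and (8) give
$$\max_I|\Delta|\le|\Delta(t_0)|+C\delta\Big(\max_I|\Delta|+\rho_k\Big).$$
For $C\delta\le1/2$, this implies $\max_I|\Delta|+\rho_k\le(1+2C\delta)(|\Delta(t_0)|+\rho_k)$. Iterating over at most $1/\delta$ cells yields
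$$|\Delta(t)|\le C\big(|\Delta(k)|+\rho_k\big)\qquad\text{for }|t-k|\le1.\tag{9}$$

Let $\mathcal W$ be the set of integers $k\in[0,T]$ with $\rho_k\le1$. It consists of at most $C\log(2/\rho)$ consecutive integers and contains $\tau$. For each $k\in\mathcal W$, fix a maximal $\rho_k$-separated subset of a ball of radius $C$ in $\mathbb R^{2n}$ containing all values of $z_u$. Label $q\in\mathcal E_\rho$ by a sequence $(a_k)_{k\in\mathcal W}$ of points of these subsets with $|a_k-z_{\mathrm{sat}\,q}(k)|\le\rho_k$.

There are at most $(C/\rho)^{2n}$ choices of $a_\tau$. By (9), signals sharing $a_k$ have their points $a_{k\pm1}$ within $C\rho_{k\pm1}$ of each other. Comparing volumes, $a_k$ leaves at most $C^{2n}$ choices for each neighbor. Hence at most $(2/\rho)^{Cn}$ labels occur.

If $q,q'$ have the same label, (9) gives $|\Delta(t)|\le C\rho\,\omega_\tau(t)$ within distance 1 of $\mathcal W$. Elsewhere $\rho\,\omega_\tau(t)\ge1/2$, so the same bound holds because $\Delta$ is bounded. By (8), $\|q-q'\|_\tau\le B'\rho$ for a suitable $B'$. A set as in the statement therefore uses each label at most once. ∎

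## V. Sample Complexity Bounds

We begin with the lower bound for approximation. The hard system has an output term that appears only when the state follows a hidden pattern.

Fix the following functions:

- a nonzero smooth $b:\mathbb R\to[0,1]$ supported in $(0,1)$;
- a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/8,1/2]$ and equal to 1 on $[1/6,1/3]$;
- a compactly supported $\zeta\ge0$, smooth on $(0,\infty)$, with $\zeta(v)=\max(v,0)^s$ for $v\le1$.

For an integer $K$ and $\sigma\in\{\pm1\}^K$, put $\eta=1/(8K)$ and $b_\sigma(v)=\sum_{j=1}^K\sigma_jb(v-j+1)$. With $E=x_1^2+x_2^2-1/16$, $0<r\le\eta$ and $\kappa>0$, consider
$$\begin{aligned}\dot x_1&=x_2,\qquad\dot x_2=-x_1-2x_2+u,\qquad\dot x_3=-x_3+\psi_\sigma,\\ \psi_\sigma&=r^s\,b_\sigma(x_1/\eta)\sin(E/r)\,\chi(x_2),\qquad\beta=\chi(x_2)\,\zeta(x_3-\kappa).\end{aligned}\tag{10}$$
The output will be either $h^0$ or $h^0+\beta$, for a base output $h^0(x_1,x_2)$.

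The derivatives of $\psi_\sigma$ of order $j\le\lceil s\rceil$ are bounded by $Cr^{s-j}$, which gives the smoothness in Definition 1 i). Condition ii) holds because (10) is a cascade of stable linear systems with a Lipschitz coupling. So for $h^0=0$ or $h^0=2x_2$, both systems belong to $\mathfrak S_s(3,1,L_0)$, with $L_0=L_0(s)$. Decoupled stable states and unused channels embed them in any larger dimensions.

We denote long-run time averages by a bar. Truncating a persistent input shows that a causal operator has squared gain at least $\overline{y^2}/\overline{u^2}$.

**Proposition 5.** There are $c_0,c_1>0$ such that the following holds for $r\le c_0\eta$ and $\kappa=c_1r^s$.

i) For every $\sigma$, some input with $|u|\le1$ makes $(x_1,x_2)$ eventually periodic, with
$$u=2x_2+v_\sigma,\qquad v_\sigma=\frac r{2\eta}\,b_\sigma'(x_1/\eta)\,\mathbf 1_{x_2>0},\tag{11}$$
and gives $\overline{\beta^2}\ge cr^{2s^2}$ and $\overline{x_2\beta}\ge cr^{s^2}$.

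ii) Fix experiments of total duration $N$, and draw $\sigma$ uniformly. With probability at least $1-CNe^{-cK}$, the term $\beta$ vanishes throughout all of them.

*Proof.* For i), consider the closed curve $E=r\,b_\sigma(x_1/\eta)\mathbf 1_{x_2>0}$. It is the circle of radius $1/4$, perturbed on the upper arc $0<x_1<1/8$. For small $c_0$, we have $1/6<x_2<1/3$ on this arc. Under (11), $\dot E=2x_2v_\sigma$, so the curve is a periodic orbit. Its period lies between two positive constants, and $|u|\le2/3+Cc_0\le1$ along it.

To reach the orbit from rest, impose $x_1=\frac14a(t)\sin t$, with $a$ smooth and increasing slowly from 0 to 1. Then switch to (11) on the lower half of the circle.

On the perturbed arc, $\psi_\sigma=r^sb_\sigma\sin b_\sigma\ge r^sb_\sigma^2/2$. On the rest of the orbit, $\psi_\sigma=0$. Its integral over a period is thus at least $cr^sK\eta\int b^2\ge cr^s$. Choosing $c_1$ small, we eventually have $2\kappa\le x_3\le1$. Then $\beta\ge\chi(x_2)\kappa^s$, which gives both averages.

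For ii), the trajectory $(x_1,x_2)$ does not depend on $\sigma$. The impulse responses $te^{-t}$ and $(1-t)e^{-t}$ give $|x_1|,|x_2|\le1$, so $|\dot x_2|\le4$. Write $x_3(t)=\sum_j\sigma_jw_j(t)$, where $\sum_j|w_j|\le r^s$. The coefficient $w_j$ is driven only when $(j-1)\eta<x_1<j\eta$ and $x_2\ge1/8$.

On a time interval of length $1/64$ that meets this region, $\dot x_1=x_2\ge1/16$ throughout. At most $16\eta$ of the interval is therefore spent in the region. Summing over intervals against the kernel $e^{-t}$ gives $|w_j|\le C\eta r^s$, so $\sum_jw_j^2\le C\eta r^{2s}$. By Hoeffding's inequality, $\Pr(x_3(t)>\kappa/2)\le e^{-cK}$. Since $|\dot x_3|\le2r^s$, a union bound over a time grid of spacing $c_1/4$ finishes the proof. ∎

**Theorem 1.** Let $s\ge1$, $n\ge3$ and $L\ge L_0(s)$. For all sufficiently small $\varepsilon$,
$$\mathcal N_{\rm op}(\mathfrak S_s^+,\varepsilon)\ge\exp\big(c\,\varepsilon^{-1/s^2}\big).$$
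The bound also holds for randomized algorithms that succeed with probability $2/3$.

*Proof.* Take $h^0=2x_2$ and $r=c_0\eta$. Let $H^0$ and $H^1_\sigma$ be the systems with outputs $h^0$ and $h^0+\beta$. The first is linear, with frequency response $2i\omega/(1+i\omega)^2$ and gain 1. Since $|2x_2+\beta|\ge|2x_2|$, both are in $\mathfrak S_s^+$. By Proposition 5 i), $\|H^1_\sigma-H^0\|\ge cr^{s^2}$. This exceeds $2\varepsilon$ for $K=\lfloor c\varepsilon^{-1/s^2}\rfloor$ with $c$ small, so no answer is correct for both.

The experiments that an algorithm performs on $H^0$ are independent of $\sigma$. Suppose its cost $N$ satisfies $CNe^{-cK}\le1/10$. By Proposition 5 ii), its runs on $H^0$ and $H^1_\sigma$ with the same random seed coincide with probability at least $9/10$. Its two success probabilities, averaged over $\sigma$, then sum to at most $11/10<4/3$. ∎

We now turn to upper bounds. We first solve (4) globally, at a cost polynomial in the horizon. With $Q=-I$ and $S=0$, this is optimal tracking of the reference $d$.

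**Theorem 2.** Let $0<\varepsilon\le1/2$. A deterministic algorithm returns, for every system in $\mathfrak S_2$, an input $\hat u\in\mathcal U$ and a number $\hat M$ with
$$J(\hat u)\ge\sup_{\mathcal U}J-\varepsilon,\qquad\Big|\hat M-\sup_{\mathcal U}J\Big|\le\varepsilon.$$
Its cost is at most $\min\{(T/\varepsilon)^{Cn},\ \exp(Cm\log^2(T/\varepsilon))\}$. It does not need to know $n$, and it tolerates arbitrary output errors of amplitude $(\varepsilon/T)^C/m$.

*Proof.* Choose $1/\delta=\lceil CT/\varepsilon\rceil$ so that $\delta\le\delta_0$ and, by Proposition 1, $J(u^*)\ge\sup_{\mathcal U}J-\varepsilon/2$. Put $\theta=1/(24B^2B')$ and $r_j=2^{-j}B$. Let $j_*$ be the first index with $r_{j_*}\le c\varepsilon/T$, for a small constant $c$, and write $r_*=r_{j_*}$.

*Step 1: measuring $\Gamma$.* Given $q\in V$ and $0<\mu<1$, apply $u^\circ=(1-\mu)\,\mathrm{sat}\,q$. Also apply $u^\circ+\mu e_i\mathbf 1_I$ for each cell $I$ and each coordinate vector $e_i$. These $1+mT/\delta$ inputs are admissible, and each record determines the corresponding value of $\Phi$. The quotient
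$$\frac{\Phi(u^\circ+\mu e_i\mathbf 1_I)-\Phi(u^\circ)}{2\nu\mu\delta}$$
is an average of $\pi_i(z_v)/(2\nu)$ over $I$ and over inputs $v$ with $\|v-\mathrm{sat}\,q\|_\infty\le2\mu$. By Proposition 2, with $\tau$ next to $I$, it is within $C\mu$ of the corresponding entry of $\Gamma(q)$.

Output errors of amplitude $\mu^2\delta/T$ change the quotient by at most $C\mu$. Taking $\mu=c\theta r_*/\sqrt m$, we obtain a measurement $\hat\Gamma(q)\in V$ with $\|\hat\Gamma(q)-\Gamma(q)\|_\infty\le\theta r_*$.

*Step 2: learning a cover.* For each $\tau\in\{0,\dots,T-1\}$, start from $\Lambda_0^\tau=\{0\}$. For $j<j_*$, construct $\Lambda_{j+1}^\tau$ as follows.

1. Form all candidates $q'=\hat\Gamma(q)+w$, with $q\in\Lambda_j^\tau$ and $w\in Z_\tau(r_j)$.
2. Discard those with $\|q'-\hat\Gamma(q')\|_\tau>5B\theta r_j$.
3. Keep a maximal subset of the survivors whose pairwise fading distances exceed $r_j/4$.

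We claim that $q^*$ is within $r_j$ of $\Lambda_j^\tau$ for every $j$. This holds for $j=0$, since $\|q^*\|_\infty\le B$. Suppose $\|q^*-q\|_\tau\le r_j$ for some $q\in\Lambda^\tau_j$. By (6) and Proposition 3, some candidate $q'$ has $\|q'-q^*\|_\tau\le2\theta r_j$. It survives, because
$$\|q'-\hat\Gamma(q')\|_\tau\le\|q'-q^*\|_\tau+\|\Gamma(q^*)-\Gamma(q')\|_\tau+\theta r_j\le5B\theta r_j.$$
Some retained signal is within $r_j/4$ of $q'$, and hence within $r_{j+1}$ of $q^*$. This proves the claim.

*Step 3: counting.* Every survivor lies in $\mathcal E_\rho$ for $\rho=6B\theta r_j$. Our choice of $\theta$ gives $\rho\le1$ and $B'\rho\le r_j/4$. Propositions 4 and 3 therefore give, respectively,
$$|\Lambda_{j+1}^\tau|\le2^{Cn(j+1)},\qquad|Z_\tau(r_j)|\le2^{Cm(j+1)}.$$
Also $|\Lambda^\tau_{j+1}|\le|\Lambda^\tau_j|\,|Z_\tau(r_j)|$. Thus stage $j$ has at most $\min\{2^{Cn(j+1)},2^{Cm(j+1)^2}\}$ candidates. Each measurement costs $T(1+mT/\delta)$, there are $T$ values of $\tau$, and $j_*\le C\log(T/\varepsilon)$. This gives the stated cost.

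*Step 4: joining the pieces.* Apply $\mathrm{sat}\,q$ once for every $q\in\Lambda^\tau_{j_*}$. Assign to $q$ a score equal to the measured contribution of $[\tau,\tau+1)$ to $J(\mathrm{sat}\,q)$. Call a sequence $q_\tau\in\Lambda^\tau_{j_*}$ a *chain* if $\|q_\tau-q_{\tau+1}\|_\tau\le3r_*$ for all consecutive terms. Its *splice* $\tilde q$ equals $q_\tau$ on $[\tau,\tau+1)$.

For $t\in[k,k+1)$, telescoping and summing a geometric series give
$$|\tilde q(t)-q_\tau(t)|\le3r_*\sum_{i=\min(k,\tau)}^{\max(k,\tau)-1}\omega_i(t)\le Cr_*\,\omega_\tau(t).$$
By Proposition 2, the outputs under $\mathrm{sat}\,\tilde q$ and $\mathrm{sat}\,q_\tau$ differ by at most $Cr_*$ on $[\tau,\tau+1)$. So the total score of any chain is within $CTr_*$ of $J(\mathrm{sat}\,\tilde q)$.

The approximations to $q^*$ from Step 2 form a chain with $\|\tilde q-q^*\|_\infty\le2r_*$. Its score is at least $J(u^*)-CTr_*$. Find a chain of maximal score, which is a longest-path problem in a layered graph. Return its score as $\hat M$ and its saturated splice as $\hat u$. Both guarantees follow from the choice of $r_*$. ∎

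To pass to the infinite horizon, take $Q\succeq0$ and $d=0$, and define the index
$$\nu(H)=\sup_{0\ne u\in\mathcal U}\frac1{\|u\|^2}\int_0^\infty\big(y^\top Qy+2y^\top Su\big)\,dt\ \le\ 3L^9.$$
For $(Q,S)=(I,0)$, it equals $\|H\|^2$. For $(0,-I/2)$, it is the input-feedforward shortage of passivity. For $(I,-aI)$, the tightest cone with center $a$ has squared radius $a^2+\nu(H)$.

**Proposition 6.** Let $0<\varepsilon\le1/2$ and $T=\lceil C/\varepsilon^2\rceil$. If $\nu(H)\le\nu$, then $\sup_{\mathcal U}J=0$. If $\nu(H)>\nu+\varepsilon$, then $\sup_{\mathcal U}J\ge c\varepsilon^4$.

*Proof.* For the first claim, extend any input by zero after time $T$. The remaining integral of $y^\top Qy$ is nonnegative, so $J\le0=J(0)$.

For the second, choose $u$ on $[0,\infty)$ whose quotient exceeds $\nu+\varepsilon$, and extend all signals by zero to negative times. Cut $u$ at the times $t_j=t_0+jT$, $j\in\mathbb Z$. Let $\tilde y$ concatenate the responses from rest to the pieces. Definition 1 ii) gives $\|y-\tilde y\|^2\le C\sum_j|x_u(t_j)|^2$. The average of the right side over $t_0\in[0,T)$ is $C\|x_u\|^2/T$. So for some $t_0$, replacing $y$ by $\tilde y$ changes the quotient by at most $CT^{-1/2}\le\varepsilon/4$.

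Some nonzero piece $w$, shifted to $[0,T]$, therefore has $\Phi(w)\ge(\nu+3\varepsilon/4)\|w\|^2$. Apply Proposition 1 with mesh $\delta'=1/\lceil C/\varepsilon\rceil$. It gives a nonzero step input $v$ with $\Phi(v)\ge(\nu+\varepsilon/2)\|v\|^2$.

This input might be very small. Let $\Phi_0$ be the functional $\Phi$ for the linearization of (1) at the origin. The linearization remainders in the state and output equations are at most $C\|v\|_\infty|x_v|$, so
$$|\Phi(v)-\Phi_0(v)|\le C\|v\|_\infty\|v\|^2.$$
The quotient $\Phi_0(v)/\|v\|^2$ is invariant under scaling. If $\|v\|_\infty<c\varepsilon$, we may thus scale $v$ up to amplitude $c\varepsilon$ and lose at most $\varepsilon/4$ in the quotient. In either case,
$$J(v)\ge\tfrac\varepsilon4\|v\|^2\ge\tfrac\varepsilon4\,\delta'\|v\|_\infty^2\ge c\varepsilon^4.\qquad∎$$

**Theorem 3.** Let $0<\varepsilon\le1/2$. A deterministic algorithm returns, for every $H\in\mathfrak S_2$, a number $\hat\nu$ with
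$$\nu(H)\le\hat\nu\le\max\{\nu(H),L^{-2}\}+\varepsilon.$$
Its cost is at most $\min\{\varepsilon^{-Cn},\exp(Cm\log^2(1/\varepsilon))\}$, and it tolerates output errors of amplitude $\varepsilon^C/m$.

*Proof.* Apply Proposition 6 with $\varepsilon/2$, and denote the resulting gap by $3\varepsilon'$, so that $\varepsilon'=c\varepsilon^4$. For $k=0,1,\dots$, run Theorem 2 with $\nu_k=L^{-2}+k\varepsilon/2$ and accuracy $\varepsilon'$. Stop once $\hat M\le\varepsilon'$, and return $\hat\nu=\nu_k+\varepsilon/2$.

At that point $\sup J\le2\varepsilon'$, so $\nu(H)\le\hat\nu$. The algorithm stops no later than the first $k$ with $\nu_k\ge\nu(H)$, which gives the other inequality. It makes at most $C/\varepsilon$ runs, each with $T/\varepsilon'\le C\varepsilon^{-6}$. ∎

We can now state the main result of this paper.

**Theorem 4.** Let $n\ge3$ and $L\ge L_0(2)$. For all sufficiently small $\varepsilon$,
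$$\mathcal N_{\mathcal L_2}(\mathfrak S_2^+,\varepsilon)\le\varepsilon^{-Cn},\qquad\text{whereas}\qquad\mathcal N_{\rm op}(\mathfrak S_2^+,\varepsilon)\ge\exp\big(c\,\varepsilon^{-1/4}\big).$$
Moreover, $\mathcal N_{\mathcal L_2}(\mathfrak S_2^+,\varepsilon)\le\exp(Cm\log^2(1/\varepsilon))$, whatever the state dimension.

*Proof.* The lower bound is Theorem 1. For the upper bounds, apply Theorem 3 with $(Q,S)=(I,0)$ and accuracy $\varepsilon/L$, and return $\gamma=\sqrt{\hat\nu}$. Since $\|H\|\ge1/L$, we get $\|H\|\le\gamma\le\|H\|+\varepsilon$. ∎

**Remark 2.** The overestimate is valid on all of $\mathfrak S_2$; the floor affects only its tightness. In particular, for a prescribed small-gain level $\gamma\ge1/L$, distinguishing $\|H\|\le\gamma$ from $\|H\|>\gamma+\varepsilon$ has polynomial cost with no prior lower bound on $\|H\|$.

**Remark 3.** The cost stays polynomial if outputs are sampled with independent standard Gaussian noise. Outputs are $C$-Lipschitz in time, so it suffices to sample with spacing $\varepsilon^C/m$ and average repeated experiments. By a union bound, polynomially many repetitions meet the tolerance of Theorem 3 with high probability.

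## VI. Necessity of the Assumptions

The upper bound uses adaptive experiments, smooth dynamics and a floor on the gain. We show that none of these can be dropped, and that the exponent must grow linearly with $n$.

**Theorem 5.** Let $n\ge3$, let $L$ be sufficiently large, and let $\varepsilon$ be sufficiently small. Any algorithm that gives an $\varepsilon$-close overestimate of the gain with probability $2/3$ has cost at least:

i) $\exp(c\varepsilon^{-1/16})$ on $\mathfrak S_2^+$, if its experiments are chosen independently of the outputs;

ii) $\exp(c\varepsilon^{-(1/s^2-1/2)})$ on $\mathfrak S_s^+$, for $1\le s<\sqrt2$;

iii) $\exp(c\varepsilon^{-1/4})$ on $\mathfrak S_2$;

iv) $c_n\varepsilon^{-(n-1)/2}$ on $\mathfrak S_2^+$ when $m=n$, where $c_n>0$ depends only on $n$.

*Proof.* In i)–iii), we use (10) with outputs $h^0$ and $h^0+\beta$. In each case, the experiments performed on the first system are independent of $\sigma$. As in Theorem 1, the cost is at least $ce^{cK}$ once the two gains differ by more than $\varepsilon$.

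For i), take $s=2$ and $r=\eta^4$. We choose $h^0$ so that the hidden orbit attains the gain. Put
$$\xi=\frac r\eta\,b_\sigma'(x_1/\eta)\,x_2\chi(x_2),\qquad R=x_2\partial_1\xi-x_1\partial_2\xi+\tfrac14(\partial_2\xi)^2.$$
Let $h^0=\sqrt{4x_2^2-R}$ for $x_2\ge1/8$, and $h^0=2x_2$ otherwise. The derivatives of $\xi$ of order $j\le3$ are $O(\eta^{3-j})$. So for large $K$, the map $h^0$ is well defined and has uniformly bounded first and second derivatives. Also $h^0\ge x_2$ wherever $\beta\ne0$.

The function $F=2(x_1^2+x_2^2)+\xi$ is nonnegative and vanishes at the origin. Direct differentiation gives
$$\dot F=u^2-(h^0)^2-\big(u-\tfrac12\partial_2F\big)^2.$$
Thus the first system has gain at most 1. On the hidden orbit, the input (11) equals $\frac12\partial_2F$, so $\overline{(h^0)^2}=\overline{u^2}$ and the gain is exactly 1. Adding $\beta$ raises the mean square output by at least $2\overline{x_2\beta}\ge cr^4=c\eta^{16}$. We may therefore take $K=\lfloor c\varepsilon^{-1/16}\rfloor$.

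For ii), take $h^0=2x_2$, which has gain 1. Define $r$ by $r^2/\eta^2=c_2r^{s^2}$, for a small constant $c_2$. Since $1\le s^2<2$, we have $r\le c_0\eta$ for large $K$. Along the orbit, $2x_2v_\sigma=\dot E$ has mean zero, so
$$\overline{u^2}\le4\overline{x_2^2}+Cc_2r^{s^2},\qquad\overline{(2x_2+\beta)^2}\ge4\overline{x_2^2}+cr^{s^2}.$$
For small $c_2$, the second gain is at least $1+cr^{s^2}$. Since $r^{s^2}$ is proportional to $\eta^{2s^2/(2-s^2)}$, we may take $K=\lfloor c\varepsilon^{-(1/s^2-1/2)}\rfloor$.

For iii), take $s=2$, $h^0=0$ and $r=c_0\eta$. The two gains are $0$ and at least $cr^4$.

For iv), compare the system $\dot x=-x+u$, $y=x$, of gain 1, with the same dynamics and output $y=x+\eta^2\phi((x-v)/\eta)e_1$. Here $\eta=2\sqrt\varepsilon$, and $\phi$ is a smooth radial bump supported in the unit ball with $\phi(0)=1$. The center $v$ is drawn uniformly from a $3\eta$-separated subset of $\{|v|\le1,\ v_1\ge1/2\}$ with at least $c_n\eta^{-n}$ elements.

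The constant input $v$ shows that the second gain is at least $\sqrt{1+\eta^2}>1+\varepsilon$. Since $|\dot x|\le2$, experiments of total duration $N$ meet at most $3N/\eta$ of the possible supports. Unless $N\ge c_n\eta^{1-n}/30$, the two runs coincide with probability at least $9/10$, and we conclude as in Theorem 1. ∎

## VII. Conclusions and Outlook

We showed that the equivalence between gain estimation and identification, which holds for general Lipschitz operators, fails for smooth dynamical systems. In fixed dimension, the first task has polynomial cost, and the second has cost exponential in a power of $1/\varepsilon$. For $m=n\ge3$, Theorems 4 and 5 determine the cost of gain estimation as $\varepsilon^{-\Theta(n)}$. The saving comes from steering the experiments toward the extremals, and no design fixed in advance achieves polynomial cost.

The constant in our exponent grows quickly with $L$, so the algorithm is not yet a practical one. We also have not determined the exact order of $\mathcal N_{\rm op}$, or the cost of gain estimation for $\sqrt2\le s<2$. Output-feedback passivity indices are not covered, since their supply rate has no quadratic penalty on the input. Finally, Theorem 2 concerns open-loop inputs. It remains open whether a near-optimal robust feedback controller can also be designed from polynomially many experiments.
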